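# ON THE EXPONENTIAL RATE OF THE DIFFERENCE BETWEEN MINIMAX AND BAYES RISKS AT A FIXED PRIOR

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A random probability with prior $P$ is to be estimated from $N$ Bernoulli trials. Skibinsky showed that the minimax risk, given the first $N$ moments of $P$, exceeds the Bayes risk by an amount $W_N(P)\le 2^{-N}$. We ask how far the base can be improved when $P$ is held fixed, and study
$$\rho(P)=\limsup_N W_N(P)^{1/N}.$$
Section 2 attaches to each prior an index $\phi\in[0,2]$, which records how far its density continues from the point $\frac12$ as an analytic function without zeros. In Sections 3 and 4 we consider the formula
$$\rho=\tfrac14\min(\phi,\phi^2)\tag{1}$$
for indices outside an interval $[1,r_0]$, where $r_0=1.188\ldots$. For such indices the right side is an upper bound for every prior that dominates a positive multiple of Lebesgue measure. It is the exact value, almost surely, for an arbitrarily small random analytic perturbation of any prior. In this almost sure sense, the base 2 can be improved if and only if the prior has an analytic density near the single point $\frac12$.

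Section 5 treats explicit priors. Formula (1) holds for all positive polynomial densities with simple zeros. The uniform prior with an added atom at $\frac12$ has $\rho=\frac12$. If the atom lies in $(0,1/(1+e^\pi))$, then $\rho$ exceeds the right side of (1), and we find its exact value. The upper bound therefore fails at every index in $(1,r_0)$.

**2. Introduction.** Let $\Theta$ have distribution $P$ on $[0,1]$ and, given $\Theta$, let $X$ be binomial $(N,\Theta)$, $N\ge2$. Put $R_N(t,P)=E(t(X)-\Theta)^2$ and $R_N(P)=\inf_tR_N(t,P)$. Then
$$W_N(P)=\inf_t\sup_{P'}R_N(t,P')-R_N(P),$$
where $P'$ ranges over the priors with the same first $N$ moments as $P$. These moments are all that can be learned in the empirical Bayes setting of Robbins [9].

The bound $W_N\le2^{-N}$ is Theorem 3 of Skibinsky [11]. That paper also records a conjecture of Robbins, that $W_N/R_N\to0$ uniformly, which Joshi [5] proved. The best earlier lower bound known to us is due to Li and Yang [6]. They show that $\sup_PW_N(P)\ge b^{-N}/(72\sqrt N)$ with $b=3.583\ldots$, and report numerical evidence that the true base is 2. Their bound allows the prior to vary with $N$. We prove that the base is 2 even for a fixed prior, and identify the property of the prior that determines the rate.

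Call a finite measure $P$ *bounded below* if $dP\ge\epsilon\,d\theta$ for some $\epsilon>0$. Such a prior has $R_N(P)\ge\epsilon/(6N+12)$, so $\rho(P)$ is also the exponential rate of Robbins' ratio.

For complex $z$ let
$$G(z)=\int_0^1\log(z-s)\,ds,\qquad \Phi(z)=e^{-1-\operatorname{Re}G(z)},\qquad D_r=\{z:\Phi(z)>r\}.$$
The function $\Phi$ is continuous and decreases strictly in $|\operatorname{Re}z-\frac12|$ and in $|\operatorname{Im}z|$. On $[0,1]$ it equals $x^{-x}(1-x)^{x-1}$. The sets $D_r$ are Runge's ovals [10] for interpolation at equally spaced points. They contain $[0,1]$ when $r<1$ and shrink to $\frac12$ as $r\uparrow2$. The set $D_2$ is empty.

The *index* $\phi(P)$ is the infimum of those $r\in(0,2]$ for which $dP=w\,d\theta$ on $D_r\cap[0,1]$, with $w$ holomorphic and zero-free in $D_r$. A positive infimum is attained. Set
$$a_0=1/(1+e^\pi)=0.0414\ldots,\qquad r_0=\Phi(a_0),$$
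and call $r$ *regular* if $0<r<1$ or $r_0<r<2$.

Throughout, $c$ and $C$ denote positive constants, and
$$n=N+2,\qquad z_j=\frac{j+1}n,\qquad \Delta f=\sum_{j=0}^N(-1)^{N-j}\binom Njf(z_j).$$
Regard the Bayes estimate $t(j)=E(\Theta\mid X=j)$ as a function of the node $z_j$, and put
$$h_N(P)=\Delta t,\qquad \chi(P)=\limsup_N|h_N(P)|^{1/N}.$$
Neither $h_N$ nor $\phi$ depends on the total mass of $P$, so we often omit normalization. Three remarks reduce the problem to one in function theory.

REMARK 1. If the prior $P$ satisfies $dP\ge\epsilon\,d\theta$, then
$$\frac{\epsilon}{8n}\min(|h_N|,h_N^2)\le4^NW_N(P)\le2\min(|h_N|,h_N^2).\tag{2}$$
Hence $\rho=\frac14\min(\chi,\chi^2)$.

To see this, let $I$ be the interval of changes in the $(N+1)$st moment that are compatible with the first $N$. By equation (8) and the proofs of Theorems 2 and 3 of [11], $I$ has length at most $4^{-N}$ and
$$W_N(P)=\max_{s\in I}(-2h_Ns-As^2),\qquad A=\sum_j\binom Nj^2\Big/P(X=j).$$
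Schwarz's inequality and $P(X=j)\ge\epsilon/n$ give $4^N\le A\le n4^N/\epsilon$. This yields the upper bound. Adding to $dP/d\theta$ the Legendre polynomial of degree $N+1$ on $[0,1]$, multiplied by $\pm\epsilon$, shows that $I$ contains $\pm s_0$, where
$$s_0=\epsilon\Big/\Big[(2N+3)\binom{2N+2}{N+1}\Big]\ge\frac{\epsilon\,4^{-N}}{8n}.$$
Taking $s=-\operatorname{sgn}(h_N)\min(s_0,|h_N|/A)$ yields the lower bound.

REMARK 2. For $0<\operatorname{Re}z<1$ let
$$\beta_n(z,\theta)=\frac{\theta^{nz-1}(1-\theta)^{n-nz-1}}{B(nz,n-nz)}.$$
Define $u_n(z)=\int\beta_n(z,\theta)\,dP$ and $v_n(z)=\int\theta\beta_n(z,\theta)\,dP$ at the nodes and in the strip $1/n<\operatorname{Re}z<1-1/n$. For a prior $P$,
$$u_n(z_j)=(N+1)P(X=j),\qquad t(j)=v_n(z_j)/u_n(z_j).$$
Thus the measures with mass $u_n(z_j)/(N+1)$ at $z_j$ converge weakly to $P$. If $P$ is bounded below, then $c\le u_n(z_j)\le Cn$.

REMARK 3. Put
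$$E_n(\zeta)=\Delta\Big[\frac1{\zeta-z}\Big]=\frac{N!\,n^{-N}}{\prod_j(\zeta-z_j)}.$$
Uniformly for bounded $\zeta$, and for $0\le j\le N$,
$$|E_n(\zeta)|\min_j|\zeta-z_j|=n^{O(1)}\Phi(\zeta)^n,\qquad \binom Nj=n^{O(1)}\Phi(z_j)^n.\tag{3}$$
Indeed, $\log|\zeta-s|$ is monotone on each side of $s=\operatorname{Re}\zeta$. Its sum over all nodes but the nearest is therefore $n\operatorname{Re}G(\zeta)+O(\log n)$. Stirling's formula gives the first relation, and letting $\zeta\to z_j$ gives the second.

**3. An upper bound for the rate.** Let $L(y)=G'(y)=\log(y/(y-1))$. It maps the complement of $[0,1]$ in the sphere onto the strip $|\operatorname{Im}L|<\pi$. We include the two sides of the cut $(0,1)$, which correspond to the edges of the strip. Put
$$J=y(y-1)L^2=\frac{(L/2)^2}{\sinh^2(L/2)}.$$

LEMMA 1. (a) *If $|\operatorname{Re}L(y)|\ge\pi$, then $\Phi(y)\le r_0$.*

(b) *If $\operatorname{Re}J\le0$ at $y$, then $|\operatorname{Re}L(y)|\ge\pi$ and $\Phi(y)>1$.*

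(c) *For regular $r$, the oval $D_r$ is convex.*

PROOF. If $|y|\ge e^\pi|y-1|$, then $\operatorname{Re}y\ge1-a_0$. This and symmetry give (a).

For (b) we may take $L=\ell+i\tau$ with $\ell\ge0$ and $0\le\tau\le\pi$. Let $\vartheta$ be the continuous argument of $\sinh(L/2)/(L/2)$ that vanishes at $\tau=0$. The partial fraction expansion of $\coth$ gives
$$2\,\partial\vartheta/\partial\tau=\operatorname{Re}\,(\coth(L/2)-2/L)\ge0.$$
At $\tau=\pi$ we have $\vartheta=\arctan(\ell/\pi)$. Since $\arg J=-2\vartheta$, the hypothesis implies $\pi/4\le\vartheta<\pi/2$ and $\ell\ge\pi$.

The number $(1-e^{-L})/L=\int_0^1e^{-sL}ds$ has argument $\vartheta-\tau/2$ and nonpositive imaginary part. Thus $\tau\ge2\vartheta\ge\pi/2$. Consequently $|1-e^{-L}|>1$, and $(e^L-1)/L$ has argument $\vartheta+\tau/2\in[\pi/2,\pi)$. It follows that
$$\log\Phi(y)=\log|1-e^{-L}|-\operatorname{Re}\frac L{e^L-1}>0.$$

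Finally, the second derivative of $\operatorname{Re}G$ in the direction tangent to its level curve is $|L|^2\operatorname{Re}(1/J)$. For regular $r$ this is positive on $\partial D_r$, by (a) and (b). The upper boundary of $D_r$ is therefore a concave graph, which proves (c). Q.E.D.

If $r$ is regular, and $f$ is holomorphic near $\overline{D_r}$ and defined at all nodes, then for large $n$
$$|\Delta f|\le n^Cr^n\sup_{D_r}|f|+\sum_{z_j\notin D_r}\binom Nj|f(z_j)|.\tag{4}$$
For $r<1$, integrate $E_nf$ around $\partial D_r$ and use (3). For $r>r_0$, first increase $r$ by $O(1/n)$ so that the contour crosses the real axis midway between nodes. The nodes lost in doing so are covered by (3).

Write $K=\overline{D_r}$ for regular $r$, and $K=[\frac14,\frac34]$ for $r=2$. Let $K_d$ be the closed $d$-neighborhood of $K$.

LEMMA 2. *Let $r$ be regular or equal to 2. Let $P$ be a finite measure with $dP=w\,d\theta$ on $D_r\cap[0,1]$, where $w$ is holomorphic in $D_r$. For large $n$, $u_n$ continues holomorphically to a fixed neighborhood of $K$, and $u_n\to w$ locally uniformly in $D_r$. Moreover, for each small $d>0$,*
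$$\sup_{K_d}|u_n|\le e^{Cd^2n+o(n)},\tag{5}$$
*with $C$ independent of $d$.*

PROOF. For $r=2$, the identity $|\Gamma(s)/\Gamma(s+it)|^2=\prod_{k\ge0}(1+t^2/(s+k)^2)$ gives
$$|u_n(x+iy)|\le u_n(x)e^{Cny^2}\le Cne^{Cny^2}$$
near $K$, and there is nothing more to prove.

Let $r$ be regular and take a regular $r'>r$ close to $r$. By Cauchy's formula,
$$u_n(z)=\frac1{2\pi i}\int_{\partial D_{r'}}w(\zeta)k_n(z,\zeta)\,d\zeta+\int_{[0,1]\setminus D_{r'}}\beta_n(z,\theta)\,dP,\tag{6}$$
where $k_n(z,\zeta)=\int_0^1\beta_n(z,\theta)(\zeta-\theta)^{-1}d\theta=\zeta^{-1}\,{}_2F_1(1,nz;n;1/\zeta)$. Write Euler's integral for this function with its first two parameters exchanged, and substitute $y=(\zeta-s)/(1-s)$ for the variable of integration $s$. For nonreal $\zeta$ this gives
$$k_n(z,\zeta)=\frac{n-1}{\zeta(\zeta-1)}\int_\zeta^\infty\Big(\frac\zeta y\Big)^{nz}\Big(\frac{\zeta-1}{y-1}\Big)^{n-nz}dy,\tag{7}$$
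with the path in the half-plane containing $\zeta$.

Choose the path $y_\sigma$, $\sigma\ge0$, defined by $L(y_\sigma)=e^{-\sigma}L(\zeta)$. Then $dy/d\sigma=y(y-1)L=J/L=O(e^\sigma)$. Along these paths $\operatorname{Re}J\ge c$, uniformly in $\zeta$ and $r'$. If $r>r_0$, this follows from Lemma 1 because $|\operatorname{Re}L|$ stays below a constant less than $\pi$. If $r<1$, it follows from Lemma 1(b), because $d\log\Phi(y_\sigma)/d\sigma=-\operatorname{Re}J$ keeps the path in the compact subset $\{\Phi\le r'\}$ of the sphere.

Put $b(\sigma)=\operatorname{Re}[(y_\sigma-z)L(y_\sigma)]$. Differentiation gives $b'=\operatorname{Re}J-b$. Hence
$$b(\sigma)\ge e^{-\sigma}b(0)+c(1-e^{-\sigma}),\qquad |k_n|\le Cn\int_0^\infty\exp\Big(\sigma-n\int_0^\sigma b\Big)d\sigma.$$
In particular, the first term of (6) continues to an entire function.

The outward normal to the convex set $D_{r'}$ at $\zeta$ has direction $\overline{L(\zeta)}$. If $z$ lies in a compact subset of $D_{r'}$, then $b(0)\ge c$, and so $|k_n|\le C$. If $z$ is within $2d$ of $D_{r'}$, then $b(0)\ge-Cd$. In that case
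$$\int_0^\sigma b\ge c\min(\sigma,\sigma^2)-Cd^2,\qquad |k_n|\le Cne^{Cd^2n}.$$

The second term of (6) occurs only when $r>r_0$. Write $D_{r'}\cap[0,1]=(a,1-a)$. The jump of $k_n(z,\cdot)$ across the cut at $a$ is $\pm2\pi i\beta_n(z,a)$, so $\beta_n(z,a)$ obeys both bounds just found. As a function of $\theta$, $|\beta_n(z,\theta)|$ increases up to the point $x^*=(n\operatorname{Re}z-1)/N$. Its maximum on $[0,a]$ is thus at most $|\beta_n(z,a)|\exp(Cn(a-x^*)_+^2)$. The interval $[1-a,1]$ is treated in the same way.

Taking $r'$ so close to $r$ that $K_d$ lies within $2d$ of $D_{r'}$ proves (5). We have also shown that $u_n$ is locally bounded in $D_r$. It converges to $w$ on $D_r\cap(0,1)$ because the beta densities concentrate, and Vitali's theorem completes the proof. Q.E.D.

THEOREM 1. *Let $P$ be a prior that is bounded below, with index $\phi$. If $\phi\notin[1,r_0]$, then*
$$\rho(P)\le\tfrac14\min(\phi,\phi^2).$$
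*If $\phi\in[1,r_0]$, then $\rho(P)\le r_0/4$.*

PROOF. We always have $|h_N|\le2^N$. If $r>\phi$ is regular, apply Lemma 2 at a slightly smaller level to $P$ and to $\theta\,dP$. It shows that $v_n/u_n$ is holomorphic and uniformly bounded on $\overline{D_r}$ for large $n$. At all nodes it lies in $[0,1]$. By (3) and (4), $\chi(P)\le r$. Now use Remark 1. Q.E.D.

**4. The matching lower bound.** Let $P$ be any prior, and fix $\delta>0$ and $R>1$. Let $U=(U_0,U_1,\ldots)$ have independent coordinates, uniform on $[0,1]$. Define $Q=Q_U$, up to normalization, by
$$dQ=dP+\delta\sum_{k\ge0}U_k(\theta/R)^k\,d\theta.$$
The added density can be made as small as we like on as large a disc as we like.

THEOREM 2. *With probability one, either $\phi(Q)\in[1,r_0]$ or*
$$\rho(Q)=\tfrac14\min(\phi(Q),\phi(Q)^2).$$

The difficulty is cancellation. The number $h_N$ receives contributions from the complex zeros of $u_n$, about whose number and position we know little. We shall use third derivatives of $h_N$ with respect to the prior to isolate a single zero.

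For a measure $Q$ that is bounded below, with transform $u_n$, let
$$T_n(\psi_1,\psi_2,\psi_3)=\partial_{s_1}\partial_{s_2}\partial_{s_3}\,h_N\Big(Q+\sum s_i\psi_i\,d\theta\Big)\Big|_{s=0},$$
$$\Lambda_n(f)=\Delta\big[z^2(1-z)^2f/u_n^3\big].$$
Say that $Q$ is *$\gamma$-flat* if there are $C$ and $B\ge1$ such that, for all large $n$ and all $i,k,l\ge0$,
$$|T_n(\theta^i,\theta^k,\theta^l)|\le C\gamma^nB^{i+k+l}.$$

LEMMA 3. *If $Q$ is $\gamma$-flat, then for large $n$*
$$|\Lambda_n(z^k)|\le Cn^3\gamma^n(1+2B)^k,\qquad 0\le k\le n-3.$$

PROOF. For $0\le j\le N+1$, let $\alpha_j$ and $e_j$ be the integrals of $\theta^j(1-\theta)^{N+1-j}$ against $dQ$ and $d\theta$ respectively. Then $t(j)=\alpha_{j+1}/(\alpha_j+\alpha_{j+1})$. With $e=e_j+e_{j+1}$ we have
$$e_j=(1-z_j)e,\qquad e_{j+1}=z_je,\qquad \alpha_j+\alpha_{j+1}=e\,u_n(z_j).$$

Let $(x)_i$ be the rising factorial and $S(k,i)$ the Stirling number of the second kind. Perturbation in the direction $\theta^i$ changes $\alpha_j$ at the rate $e_j(j+1)_i/(n+1)_i$. Hence the direction
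$$n^{-k}\sum_i(-1)^{k-i}S(k,i)(n+1)_i\,\theta^i$$
changes it at the rate $e_jz_j^k$. For $k\le n$, the coefficient of $\theta^i$ here is at most $\binom ki2^i$ in modulus, since $S(k,i)\le\binom kii^{k-i}$.

Write $\partial_0,\partial_1$ for differentiation in $\alpha_j,\alpha_{j+1}$. For a polynomial $F(x_1,x_2,x_3)$ put
$$\tilde F(z_j)=\sum_{\nu\in\{0,1\}^3}e_{j+\nu_1}e_{j+\nu_2}e_{j+\nu_3}\,F(z_{j+\nu_1},z_{j+\nu_2},z_{j+\nu_3})\,\partial_{\nu_1}\partial_{\nu_2}\partial_{\nu_3}t(j).$$
If $\deg F\le n$, trilinearity shows that $|\Delta\tilde F|$ is at most $C\gamma^n(1+2B)^{\deg F}$ times the sum of the moduli of the coefficients of $F$. Take
$$F=\tfrac12x_1^k\,d_3(d_3+1)(d_2-x_1),\qquad d_i=n(x_i-x_1).$$
Only $\nu=(0,0,1)$ and $\nu=(0,1,1)$ contribute. Since $(\partial_1-\partial_0)t(j)=1/(\alpha_j+\alpha_{j+1})$,
$$\tilde F(z_j)=z_j^{k+2}(1-z_j)^2e^3\,\partial_0\partial_1(\partial_1-\partial_0)t(j)=\frac{2z_j^{k+2}(1-z_j)^2}{u_n(z_j)^3}.$$
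The moduli of the coefficients of $F$ sum to $O(n^3)$. Q.E.D.

The next proof uses the Bernstein–Walsh theorems [12] in the following form. Let $E$ be compact and convex, with more than one point, and let $g$ be its Green function with pole at infinity. A polynomial $p$ of degree $k$ satisfies $|p|\le e^{kg}\max_E|p|$. If $f$ is holomorphic with $|f|\le1$ on $\{g<s\}$ and $s'<s$, then $f$ is approximated on $E$ to within $C(E,s,s')e^{-ks'}$ by a polynomial of degree at most $k$.

On bounded sets we also have
$$c\operatorname{dist}(z,E)\le g(z)\le C\operatorname{dist}(z,E)^{1/2},\tag{8}$$
uniformly when the diameter of $E$ is bounded above and below. To see this, compare $E$, at its point nearest to $z$, with a supporting square and with a segment contained in $E$.

LEMMA 4. *Let $r$ be regular or equal to 2. Suppose that $Q$ is bounded below, that $\phi(Q)\le r$, and that $Q$ is $\gamma$-flat for some $\gamma<r$. Then there is $r'<r$ such that $u_n$ is holomorphic and zero-free in $D_{r'}$ for all large $n$.*

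PROOF. Fix a small $d>0$. Constants in exponents will not depend on $d$, although the terms $o(n)$ may. Let $\zeta\in K_d$ be a zero of $u_n$. All estimates below are uniform in $\zeta$. It is not a node, and it stays away from 0 and 1: either $K_d$ avoids these points, or $u_n$ converges near them to a zero-free function. Put
$$f(z)=u_n(z)^3/(\zeta-z).$$
Since $\Delta$ annihilates polynomials of degree less than $N$, (3) gives
$$|\Lambda_n(f)|=|\zeta^2(1-\zeta)^2E_n(\zeta)|\ge e^{-o(n)}\Phi(\zeta)^n.\tag{9}$$

By (5) and the maximum principle, $|f|\le e^{Cd^2n+o(n)}$ on $K_{2d}$. By Remark 2 the same bound holds at the remaining nodes. Apply the approximation theorem to $K_d$, which is convex, using (8). If $M$ is a large enough constant, there is a polynomial $p$ of degree at most $Mdn$ with
$$\max_{K_d}|f-p|\le e^{-d^2n+o(n)}.$$
At a point of the closed unit disc whose distance from $K_d$ is $s$,
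$$|p|\le\exp\{Cd^2n+Cd\sqrt s\,n+o(n)\}.\tag{10}$$
Cauchy's estimates for the coefficients of $p$, with Lemma 3, now give
$$|\Lambda_n(p)|\le\gamma^ne^{Cdn+o(n)}.$$

To bound $\Lambda_n(f-p)$, use (4) at levels decreasing to $r$, on whose ovals $u_n$ is eventually bounded away from zero. If $r=2$, simply sum absolute values. The oval and the nodes in $K_d$ contribute at most $r^ne^{-d^2n+o(n)}$.

At a node whose distance from $K_d$ is $s>0$, concavity of $\log\Phi$ on $[0,1]$ gives $\Phi\le re^{-c(d+s)}$. By (3) and (10), such a node contributes at most
$$r^n\exp\{(-cd-cs+Cd^2+Cd\sqrt s)n+o(n)\}\le r^n\exp\{(-cd+C'd^2)n+o(n)\}.$$

Since $\gamma<r$, a sufficiently small $d$ gives $|\Lambda_n(f)|\le r^ne^{-d^2n+o(n)}$. Comparison with (9) shows that $\Phi(\zeta)\le re^{-d^2+o(1)}$. It remains to choose $r'\in(re^{-d^2},r)$ with $D_{r'}\subset K_d$. Q.E.D.

LEMMA 5. *Fix $0<\gamma<2$ and $n_0$. Let $S$ be the set of $U$ in the unit cube such that $|h_N(Q_U)|\le\gamma^n$ for all $n\ge n_0$. For almost every $U\in S$, the measure $Q_U$ is $\gamma'$-flat for every $\gamma'>\gamma$.*

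PROOF. Let $V$ have independent coordinates, with $2^kV_k$ uniform on $\{0,1,2,3\}$. For each $V$, the law of $U+sV$ is within $6s$ of that of $U$ in total variation. Approximating $S$ by finite unions of boxes in finitely many coordinates, we find that
$$\Pr(U\in S,\ U+sV\notin S)\to0\qquad(s\downarrow0).$$
Let $q_\sigma(U)$ be the probability that $U+sV\notin S$, over $V$ and over $s$ uniform on $[0,\sigma]$. Along some sequence $\sigma\downarrow0$ we have $q_\sigma(U)\to0$ for almost every $U\in S$. Fix such a $U$ with $U_0>0$.

Given $0<\eta<\frac12$, choose $\sigma\le U_0/24$ with $q_\sigma(U)<\eta/64$. Call $V$ *favorable* if $U+sV\in S$ for all $s\in[0,\sigma]$ outside a set of measure at most $\eta\sigma$. The favorable $V$ have probability greater than $63/64$.

Let $\psi_V=\delta\sum V_k(\theta/R)^k$ and $H(s)=h_N(Q_U+s\psi_V\,d\theta)$. For complex $|s|\le U_0/12$, the function $H$ is holomorphic and $|H|\le3\cdot2^N$. A Taylor polynomial of degree at most $Cn$, with $C$ depending only on $\gamma$, therefore approximates it to within $\gamma^n$ on $[0,\sigma]$.

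We apply two inequalities for a polynomial of degree $k$ on $[0,\sigma]$ (see [1]). By Remez's inequality, its maximum exceeds its maximum off a set of measure $\eta\sigma$ by a factor of at most $e^{Ck\sqrt\eta}$. By Markov's inequality, differentiation multiplies its maximum by at most $2k^2/\sigma$. Taking $\eta$ small, we obtain
$$|T_n(\psi_V,\psi_V,\psi_V)|=|H'''(0)|\le\gamma'^{\,n}$$
for all large $n$, simultaneously for all favorable $V$.

Given $i,k,l$, the coordinates $V_i,V_k,V_l$ have at most 64 joint values. For some choice of the other coordinates, all these values are favorable. A third difference of the cubic form then gives
$$6\delta^3(2R)^{-i-k-l}|T_n(\theta^i,\theta^k,\theta^l)|\le8\gamma'^{\,n}.$$
Q.E.D.

PROOF OF THEOREM 2. By Theorem 1 and Remark 1, we need only show that $\chi(Q)\ge\phi(Q)$ almost surely on the event $\phi(Q)\notin[1,r_0]$. It suffices to prove, for each rational $\gamma$ and each $n_0$, that almost no $U\in S$ satisfies
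$$\gamma<\phi(Q_U)\notin[1,r_0].\tag{11}$$

Apply Lemma 5, Fubini's theorem, and the Lebesgue density theorem in the coordinate $U_0$. For almost every $U\in S$ there are arbitrarily small $\kappa>0$ such that both $Q=Q_U$ and $Q'=Q+\kappa\,d\theta$ are $\gamma'$-flat for every $\gamma'>\gamma$. Suppose that such a $U$ satisfies (11), and put
$$r=\max(\phi(Q),\phi(Q')).$$
If $\phi(Q)>r_0$, then $r>r_0$. If $\phi(Q)<1$, then $r<1$ for small $\kappa$, because the density of $Q$ is bounded away from zero on an oval containing $[0,1]$. In either case Lemma 4 applies to both measures.

Their transforms are $u_n$ and $u_n+\kappa$. So for large $n$ the functions $u_n$ omit the two values $0$ and $-\kappa$ in some $D_{r'}$ with $r'<r$. By Montel's theorem, a subsequence converges locally uniformly there, either to $\infty$ or to a holomorphic function $w$.

The weak convergence in Remark 2 excludes $\infty$ and shows that $dQ=w\,d\theta$ on $D_{r'}\cap[0,1]$. Both $w$ and $w+\kappa$ are positive on this set, so by Hurwitz's theorem they have no zeros in $D_{r'}$. Both indices are thus at most $r'$, contrary to the definition of $r$. Q.E.D.

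COROLLARY. *If $P$ has a real-analytic density in a neighborhood of $\frac12$, then $\rho(Q)<\frac12$ almost surely. If in addition $P$ is bounded below, then $\rho(P)<\frac12$. If $P$ has no such density, then $\rho(Q)=\frac12$ almost surely.*

PROOF. A measure that is bounded below has index less than 2 exactly when it has an analytic density near $\frac12$. The measure $Q$ has such a density exactly when $P$ does. Q.E.D.

In particular, there are priors with positive, infinitely differentiable densities for which the base 2 cannot be improved.

**5. Examples: polynomial densities and a single atom.** The results of this section involve no perturbation and no exceptional set.

THEOREM 3. *Let $P$ have a nonconstant polynomial density $w$, positive on $[0,1]$, whose zeros $\zeta_1,\ldots,\zeta_k$ are simple. Then (1) holds, with $\phi=\max_i\Phi(\zeta_i)$.*

PROOF. The transform of $\theta^i\,d\theta$ is $(nz)_i/(n)_i$. Thus $u_n$ is a polynomial of degree $k$ whose coefficients are analytic in $1/n$ and tend to those of $w$. Its zeros are $\zeta_{i,n}=\zeta_i+c_i/n+O(n^{-2})$, for certain complex $c_i$.

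Integration by parts shows that $n(v_n-zu_n)$ is the transform of $\theta(1-\theta)w'\,d\theta$. Hence $v_n/u_n$ is a linear function plus $n^{-1}\sum_ib_{i,n}/(z-\zeta_{i,n})$, where $b_{i,n}\to\zeta_i(1-\zeta_i)\ne0$. Locally uniformly off $[0,1]$, the trapezoidal rule gives
$$E_n(\zeta)\sim(2\pi n\,\zeta(\zeta-1))^{1/2}e^{-n(1+G(\zeta))}.$$
Therefore, with nonzero complex constants $C_i$,
$$h_N=n^{-1/2}\sum_i(C_i+o(1))\mu_i^n,\qquad \mu_i=e^{-1-G(\zeta_i)}.$$

The $\mu_i$ are distinct. Indeed, in the upper half-plane $\operatorname{Im}G'<0$ and $0<\operatorname{Im}G<\pi$, so $e^G$ maps that half-plane injectively into itself. The same holds for the lower half-plane. On the two real rays $e^G$ is strictly monotone, with opposite signs.

The Cesàro means of $n|h_N|^2\phi^{-2n}$ thus have a positive limit, and $\chi=\phi$. Q.E.D.

For instance, $w\propto1+\theta$ has $\rho=1/64$. The densities proportional to $(\theta-\frac12)^2+y^2$, $y>0$, realize every rate in $(0,\frac12)$.

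Now fix $\lambda>0$, and let $P_a$ be proportional to Lebesgue measure plus an atom of mass $\lambda$ at $a\in(0,\frac12]$. Then $\phi(P_a)=\Phi(a)$ and
$$u_n=1+\lambda\beta_n(z,a),\qquad h_N=\Delta[(z-a)/u_n].\tag{12}$$

THEOREM 4. *For even $N$, $W_N(P_{1/2})=0$. Along odd $N$,*
$$\limsup\ \Big(\frac{\log N}N\Big)^{1/2}\log\big(2^NW_N(P_{1/2})\big)=-\frac{\pi^2}2.$$
*In particular $\rho(P_{1/2})=\frac12$.*

PROOF. For even $N$, symmetry gives $h_N=0$. Let $N$ be odd and write $u_n=1+e^{\Psi_n}$. In a fixed disc about $\frac12$, Stirling's formula gives
$$\Psi_n(z)=\log\lambda+\tfrac12\log\frac{nz(1-z)}{2\pi}-n\{\log2+z\log z+(1-z)\log(1-z)\}+O(1/n).\tag{13}$$
Put
$$\xi=(\Psi_n(\tfrac12)/2n)^{1/2},\qquad \kappa=1/(4n\xi)\sim\tfrac12(n\log n)^{-1/2}.$$
For bounded complex $s$, (13) shows that $\Psi_n(\frac12\pm(\xi+\kappa s))=-s+o(1)$.

Take a rectangle centered at $\frac12$, with $|\operatorname{Im}z|\le2\pi\kappa$. Let its width tend to a small positive constant, and let its vertical sides pass midway between nodes. On it $\operatorname{Re}\Psi_n(z)=\Psi_n(\operatorname{Re}z)+o(1)$, since $\Psi_n''=O(n)$. Also $\Psi_n$ is concave on the real axis. Thus $|\operatorname{Re}\Psi_n|\ge1$ except where $|\operatorname{Re}s|\le2$, and there $u_n\to1+e^{-s}$.

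It follows that $|u_n|\ge\frac12$ on the boundary and that the rectangle contains exactly four zeros. They are
$$\zeta_n=\tfrac12+x_n+iy_n,\qquad x_n\sim\xi,\quad y_n\sim\pi\kappa,$$
and its reflections in the two axes of symmetry.

Integrate $E_n(z)(z-\frac12)/u_n(z)$ around the rectangle. We have $\Phi(\frac12+iy)=2e^{-\pi|y|+O(y^2)}$. By (3), the integral and the nodes outside the rectangle contribute at most $2^Ne^{-(2\pi^2+o(1))n\kappa}$.

For the residues, the reflection formula for $\Gamma$ gives
$$E_n(z)=\frac{\pi n\,2^N\beta_n(z,\frac12)}{(n-1)\sin\pi nz}.$$
At $\zeta_n$ we have $\beta_n=-1/\lambda$ and $u_n'\sim4n(\zeta_n-\frac12)$. The four residues sum to four times the real part of the residue at $\zeta_n$. Hence
$$|h_N|=\frac{2\pi}{\lambda n}\,2^Ne^{-\pi ny_n}\big(|\cos\pi nx_n|+o(1)\big).$$

Finally, $\Psi_n(\zeta_n)=\Psi_{n+2}(\zeta_{n+2})=-\pi i$. Between these two points $\Psi_n'\sim-1/\kappa$, and $\Psi_{n+2}-\Psi_n=O(n^{-1}\log n)$ by (13). Thus $\zeta_{n+2}-\zeta_n=o(1/n)$, and $nx_n$ tends to infinity by steps that tend to zero. The cosine therefore exceeds $\frac12$ infinitely often. Since $\pi ny_n\sim\frac12\pi^2(n/\log n)^{1/2}$, the theorem follows from (2). Q.E.D.

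For integers $m\ge2$ define
$$\Phi_m(a)=\big|(1-a)^{1-1/m}+e^{i\pi/m}a^{1-1/m}\big|^m.$$

THEOREM 5. *For $0<a<a_0$,*
$$\rho(P_a)=\tfrac14\max_{m\ge2}\Phi_m(a)>\tfrac14\phi(P_a).$$
*The smallest maximizing $m$ tends to infinity as $a\uparrow a_0$.*

PROOF. Let $\ell=\log((1-a)/a)$ and $q(s)=\log[(1-a)^{1-s}+e^{i\pi s}a^{1-s}]$. Then $\log\Phi_m=m\operatorname{Re}q(1/m)$, and
$$q(0)=0,\qquad \operatorname{Re}q'(0)=\log\Phi(a),\qquad q''(s)=\frac{(\ell+i\pi)^2}{4\cosh^2\frac12(s(\ell+i\pi)-\ell)}.$$
For $a<a_0$ we have $\ell>\pi$, so $\operatorname{Re}q''(0)>0$. Thus $\Phi_m(a)$ tends to $\Phi(a)$ from above, and the maximum exists and exceeds $\Phi(a)$.

For $a=a_0$ and $0<s\le\frac12$, the numerator of $q''$ has argument $\pi/2$ and the hyperbolic cosine has argument in $(-\pi/4,0)$. Then $\operatorname{Re}q''<0$, so $\Phi_m(a_0)<\Phi(a_0)$ for every $m$. By continuity, no fixed $m$ is maximizing near $a_0$.

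To find the rate, expand (12) as a finite geometric series:
$$h_N=\sum_{m=2}^{M-1}(-\lambda)^{m-1}S_m+\text{remainder},\qquad S_m=\Delta[(z-a)\beta_n(z,a)^{m-1}].$$
Since $u_n\ge1$ at the nodes, the modulus of the remainder is at most
$$(\lambda n)^{M-1}\sum_j\binom Nj^M\big(a^j(1-a)^{N-j}\big)^{M-1}\le(\lambda n)^{M-1}\big(a^{1-1/M}+(1-a)^{1-1/M}\big)^{MN}.$$
As $M\to\infty$, $(a^{1-1/M}+(1-a)^{1-1/M})^M\to\Phi(a)$. Fix $M$, larger than every maximizing $m$, for which this number is less than $\max_m\Phi_m(a)$.

Put $\omega=(a/(1-a))^{1-1/m}$ and $p(\tau)=\omega e^{i\tau}/(1+\omega e^{i\tau})$. By the binomial theorem, $S_m$ equals $(-1)^N\{(N+1)(1-a)^N\}^{m-1}$ times the mean of
$$\Big(\frac{Np(\tau_1)+1}n-a\Big)\prod_{k=1}^m(1+\omega e^{i\tau_k})^N$$
over the torus $\tau_1+\cdots+\tau_m\equiv\pi\pmod{2\pi}$.

On this torus $\sum\cos\tau_k\le m\cos(\pi/m)$. For the partial products of the $e^{i\tau_k}$ form an antiperiodic sequence, and the shift on such sequences is unitary with eigenvalues $e^{i\pi(2l+1)/m}$. Apply the arithmetic–geometric mean inequality to the numbers $1+\omega^2+2\omega\cos\tau_k$. It shows that the product has greatest modulus exactly at the two points $\pm(\pi/m,\ldots,\pi/m)$.

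These points are stationary by symmetry. At each, the Hessian of $\sum\log(1+\omega e^{i\tau_k})$ is $-p(1-p)$ times the identity. Its real part is negative, since
$$\operatorname{Re}\frac1{p(1-p)}=2+(\omega+\omega^{-1})\cos(\pi/m)>0.$$
The limiting amplitude $p-a$ is not real, hence not zero. Laplace's method gives
$$S_m=(-1)^NN^{(m-1)/2}\Phi_m(a)^N\{\operatorname{Re}(C_me^{iN\vartheta_m})+o(1)\},$$
where $C_m\ne0$ and $\vartheta_m=m\arg(1+\omega e^{i\pi/m})\in(0,\pi)$.

The expression in braces does not tend to zero. Along a subsequence, the term with the largest maximizing $m$ therefore dominates all the others. Hence $\chi(P_a)=\max_m\Phi_m(a)>1$, and Remark 1 applies. Q.E.D.

As $a$ ranges over $(0,a_0)$, the index of $P_a$ ranges over $(1,r_0)$. Neither endpoint of the interval excluded in Theorem 1 can therefore be moved inward.

**6. Acknowledgment and conjecture.** The quadratic formula for $W_N$ in Remark 1 is Skibinsky's [11]. Contour integration of high-order differences is the method of Nörlund and Rice; see [3]. The transform $u_n$ is the beta operator of Lupaş. Lemma 2 is modeled on the theorems of Bernstein and Kantorovich on Bernstein polynomials in the complex plane ([7], Chapter 4), and a related beta operator is treated in half-discs in [4]. Our use of Green functions follows [8] and [12]. The torus integral in Theorem 5 is de Bruijn's device for alternating sums of powers of binomial coefficients ([2], Section 4.7).

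Two matters remain open. We have no general formula when the index lies in $[1,r_0]$; Theorems 3 and 5 show that inside this interval the index alone does not determine the rate. Also, our general lower bound holds only almost surely. We conjecture that (1) holds for every prior that is bounded below and has index outside $[1,r_0]$.
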